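# Beyond a Single Deployment: The Accuracy Cost of Never Worsening a Classifier's Repercussions

Claude

*Autonomous unpublished manuscript*

## Abstract

A new classifier is often required to have repercussions no worse than those of the classifier it replaces. The THEIA algorithm of Weber et al. certifies one such replacement from logged data. We determine how much accuracy can be gained by repeating the process.

Call an update a *regression* if it raises some group's expected repercussion. We study algorithms that, with probability $1-\delta$, never exceed the initial model's repercussions and make at most $B$ regressions. Consider mixtures of $N$ classifiers, $2\le k\le N$ groups, bounded repercussions, a known feasibility margin $\gamma$, and an initial model with overlap and known mean repercussions. The minimax accuracy regret over $T\ge n$ rounds is
$$\Theta\big(n^{1-a}T^{a}\big),\qquad n=\frac{\log(Nk/\delta)}{\gamma^2},\qquad a=\frac1{2-2^{-B-1}}.$$
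Thus, in the worst case, arbitrarily many harmless updates do no better than one, up to a constant factor. The $T^a$ lower bound also holds for any model class in a one-parameter Gaussian family, when the parameter has a density and the constraint binds. Finally, tolerating increases of size $T^{-1/4}$ restores $\sqrt T$ regret for one group, whereas for two groups a small constant tolerance leaves the rate at $T^{2/3}$.

## 1 Introduction

Predictions made in lending, education, or social services affect the people they concern. Weber et al. [1] introduced THEIA, which seeks an accurate classifier while constraining these *repercussions* with high confidence. In their experiments, the constraint is that neither of two groups fares worse than under the currently deployed model.

Deployed models are eventually replaced. One might hope that applying such a method repeatedly, with ever more data, leads to the most accurate acceptable model. We show that this fails, whichever method is used, and we find the resulting cost.

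**Lending example.** After $t$ applications, a bank replaces its model by a substantially more accurate one. To be confident that borrowers are not harmed, it must leave a cushion: the new model's repercussion lies about $1/\sqrt t$ below the old one's. When the constraint binds, this cushion costs accuracy. Later data would let the bank shrink it, but doing so would leave borrowers worse off than under the *current* model. The cushion is therefore permanent, and over $T$ applications the bank loses about $t+T/\sqrt t\ge T^{2/3}$. The question is whether gradual or adaptive updates can avoid this loss.

**Contributions.** We prove three results. The lower bounds allow the model to change after every observation.

1. For any model class, in a Gaussian family with a binding constraint, a run with finitely many regressions almost never converges to the best acceptable accuracy. We also bound its regret from below (Theorem 1).
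2. For finite mixture classes with overlap, a margin, and $2\le k\le N$ groups, we find the minimax regret with $B$ regressions. The constants depend only on the overlap (Theorem 2).
3. For the same classes, we find the rates when small increases are tolerated. They differ between one group and two (Theorem 3).

## 2 Problem formulation

A model $\pi$ predicts $\hat y$ on features $x$ with probability $\pi(x,\hat y)$. An *instance* specifies the law of $(X,Y)$ and the conditional law of the repercussion $R$ given $(X,Y,\widehat Y)$. Smaller repercussions are better. The loss of a model is $\ell(\pi)=\Pr(\widehat Y^\pi\ne Y)$.

In round $t=1,\dots,T$, a possibly randomized algorithm uses the past to choose $\pi_t$ from a class $\Theta$. It deploys $\pi_t$ on a fresh individual and observes $(X_t,Y_t,\widehat Y_t,R_t)$. The initial model is $\pi_0=\beta\in\Theta$. Collecting a log under $\beta$ corresponds to deploying $\beta$ in the first rounds.

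**Quantifying regressions.** Groups are given by Boolean functions $c_1,\dots,c_k$ of $(X,Y)$. As in [1], the thresholds are inputs. We take them to be $\tau_j=\mathbf E[R^\beta\mid c_j=1]$ and define
$$g_j(\pi)=\mathbf E\big[c_j(X,Y)(R^\pi-\tau_j)\big].$$
This is the objective of [1] multiplied by the group's probability, and $g_j(\beta)=0$.

A model is *acceptable* if $g_j(\pi)\le0$ for all $j$. An instance has *margin* $\gamma$ if some model has $g_j(\pi)\le-\gamma$ for all $j$. Round $t$ is a *regression* if $g_j(\pi_t)>g_j(\pi_{t-1})$ for some $j$.

**Algorithmic properties of interest.** A run is *$B$-acceptable* if every deployed model is acceptable and there are at most $B$ regressions. It is *$\varepsilon$-tolerant* if every deployed model is acceptable and $g_j(\pi_t)\le g_j(\pi_s)+\varepsilon$ for all $j$ and all $s<t$.

For example, suppose every update is validly certified against its predecessor, with failure probabilities summing to $\delta$. The run is then $0$-acceptable with probability at least $1-\delta$.

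Let $\ell^\star$ be the infimum loss of acceptable models, and put
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\ell(\pi_t)-\ell^\star\big),\qquad a_B=\frac{2^{B+1}}{2^{B+2}-1},\qquad a_\infty=\frac12 .$$
Thus $a_0=2/3$, $a_1=4/7$, and $a_2=8/15$.

## 3 Enforcing a regression budget

Our algorithm combines policy elimination [14] with mixing toward a strictly acceptable model, as in safe bandits [13]. It applies when $\Theta$ consists of all mixtures of $N$ classifiers. We identify each mixture with its weight vector.

**Estimates of repercussions.** Given data collected under $\pi$, let $\hat g_j(p)$ be the average of $c_j(X,Y)(R-\tau_j)\,p(X,\widehat Y)/\pi(X,\widehat Y)$. Let $\hat\ell(p)$ be the average of $1-p(X,Y)$. Both are linear in $p$.

**Complete algorithm.** Let $L=\log(Nk/\delta)$. The algorithm takes accuracy levels $1/10\ge e_m\ge\dots\ge e_1>0$, chosen in Appendix C. For a sufficiently large $C_0$ depending only on the overlap, set
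$$i'=\min\{i,m+1-i\},\qquad b_i=\big\lceil C_0(L+i')/(\gamma e_i)^2\big\rceil .$$

**Algorithm 1.** Start with $\beta$ and $K_m=\Theta$. For stages $i=m,\dots,1$:

1. Deploy the current model for $2b_i$ rounds. Compute $\hat g_j$ and $\hat\ell$ from the first $b_i$ rounds.
2. If $i=m$, find $p^\circ$ with $\hat g_j(p^\circ)\le-3\gamma/4$ for all $j$. If there is none, keep $\beta$ forever.
3. Set
$$K_i'=\{p\in K_i:\hat g_j(p)\le\gamma e_i\ \forall j\},\qquad K_{i-1}=\{p\in K'_i:\hat\ell(p)\le\min_{K'_i}\hat\ell+6e_i\}.$$
If $K_i'$ is empty, stop updating.
4. From the other $b_i$ feature vectors, compute the exploratory model $\bar p\in K_{i-1}$ of Lemma 3.
5. Make $(1-5e_i)\bar p+4e_ip^\circ+e_i\beta$ the current model.

Stage $0$ deploys the final model. The algorithm halts at round $T$.

## 4 Theoretical results

The first result places no restriction on $\Theta$. Fix the law of $(X,Y)$ and a bounded function $f$, and let the only group be the whole population. For $\alpha\in\mathbb R$, let $P_\alpha$ be the instance
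$$R=f(X,Y,\widehat Y)+\alpha\big(\mathbf 1\{\widehat Y\ne Y\}-\ell(\beta)\big)+\mathcal N(0,1),$$
with independent noise. Here $\alpha$ is the extra harm caused by a misclassification, and the threshold $\tau$ does not depend on it. The algorithm may know everything except $\alpha$.

The best acceptable accuracy gain, $\Phi(\alpha)=\ell(\beta)-\ell^\star_\alpha$, is nondecreasing. Call $\alpha$ *binding* if $\Phi'(\alpha)$ exists and is positive. For convex $\Theta$, almost every $\alpha$ with $\inf_\Theta\ell<\ell_\alpha^\star<\ell(\beta)$ is binding (Appendix B).

**Theorem 1 (Any model class).** *In the family $(P_\alpha)$, the following hold.*

*(a) Run any algorithm forever. For almost every binding $\alpha$, almost surely, if all deployed models are acceptable and there are finitely many regressions, then $\liminf_t\ell(\pi_t)>\ell^\star$.*

*(b) Draw $\alpha$ from a density concentrated on binding values. For every $\eta>0$ there is $c>0$ such that, for all $T$, all $B\le\infty$, and all algorithms,*
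$$\Pr\big(\text{the run is $B$-acceptable and }\mathrm{Reg}_T<cT^{a_B}\big)\le\eta .$$

**Proof.** See Appendix B. □

The distribution of instances in Theorem 1 does not depend on $T$ or $B$. For matching upper bounds we use the following setting.

**Assumption 1.** *$\Theta$ consists of all mixtures of $N\ge5$ known classifiers, one of which is $\beta$. Repercussions lie in $[-1,1]$, and $\beta(x,y)\ge\kappa$ for all $x,y$, where $0<\kappa\le1/2$. The parameters $T$, $\delta\le1/4$, and $\gamma\le1/32$ are known.*

**Theorem 2 (Minimax regret).** *Let Assumption 1 hold, and let $n=\log(Nk/\delta)/\gamma^2\le T$ and $B\le\infty$.*

*(a) Algorithm 1 can be scheduled to make at most $B+1$ updates so that, on every instance with margin $\gamma$, with probability at least $1-\delta$ its run is $B$-acceptable and*
$$\mathrm{Reg}_T\le C_\kappa\, n^{1-a_B}T^{a_B}.$$

*(b) If $2\le k\le N$, there are a class and $k$ groups with the following property. Suppose an algorithm's run is $B$-acceptable with probability at least $1-\delta$ on every instance with margin $\gamma$. Then on one such instance, with probability at least $1/2$, the run is $B$-acceptable and*
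$$\mathrm{Reg}_T\ge c\,n^{1-a_B}T^{a_B},$$
*where $c>0$ is universal. For $k=1$, the same holds with $n$ replaced by $\log(1/\delta)/\gamma^2$.*

**Proof.** See Appendices C and D. □

In particular, under the conditions of part (b) with $k\ge2$, regret $O(\sqrt{nT})$ requires $\log_2\log(T/n)-O(1)$ regressions, and that many suffice. The last result asks whether the regressions can at least be small.

**Theorem 3 (One group versus two).** *Let Assumption 1 hold with $N,\kappa,\gamma,\delta$ fixed, and let $T$ be sufficiently large. Consider algorithms that are $\varepsilon$-tolerant with probability at least $1-\delta$ on all instances with margin $\gamma$. Their optimal worst-case regret has order*
$$\begin{cases}\sqrt T+\min\{T^{2/3},\varepsilon^{-2}\}&\text{if }k=1\text{ and }0\le\varepsilon\le1,\\ T^{2/3}&\text{if }k=2\text{ and }0\le\varepsilon\le1/32.\end{cases}$$
*The upper bounds hold for every class, with probability at least $1-\delta$. The lower bounds hold for some class and instance, with probability at least $1/5$.*

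**Proof.** See Appendix E. □

## 5 Related work

**Seldonian algorithms and certified updates.** THEIA [1] belongs to the Seldonian framework [2] and builds on high-confidence policy improvement [3]. Its theorems concern one update: validity, and eventually returning a solution. Cho et al. [4] increase the power of one update with several guardrails. Feng et al. [5] and Balachandran [6] control erroneous approvals along sequences of updates. Our lower bounds concern the accuracy lost even when every approval is correct.

**Monotone decisions.** The closest work requires the learner's *actions* to be monotone. Chen [7] and Jia et al. [8] prove $T^{3/4}$ rates for unimodal Lipschitz rewards. Gupta and Kamble [9] and Salem et al. [10] study fairness relative to past decisions, and [10] retains $\tilde O(\sqrt T)$ regret under smoothness and curvature assumptions. Those learners can approach the optimum cautiously from one side. Here the monotone quantity is an unknown expectation, and caution itself pushes it in the irreversible direction.

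**Batched and safe bandits.** The exponents $a_B$ and the doubly exponential schedule come from batched bandits [11, 12]. The lower bounds there limit the number of updates, so they do not apply to our algorithms. The adaptive-grid bound of [12] also loses the square of the number of batches, and we avoid such a loss by weighting the scales geometrically. Safe linear bandits attain $\tilde O(\sqrt T)$ regret under a fixed threshold [13], with no limit on regressions.

## 6 Conclusions

Requiring each classifier to be no worse than its predecessor makes statistical caution permanent. In the setting of Theorem 2, the minimax regret is set by the number of permitted regressions, and further harmless updates improve it by at most a constant factor.

Our upper bounds use a known horizon, margin, and thresholds, as well as immediate feedback. We have not determined the sharp dependence on $N$ for one group, or on $k$ when groups greatly outnumber classifiers.

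# Appendix

## A Two lemmas for the lower bounds

The first lemma is deterministic. In its applications, $r_s$ is a rescaled excess loss and $\sigma_s$ is a rescaled cushion.

**Lemma 1.** *Given $1\le n\le T$ and $B\le\infty$, there are reals $t_1,\dots,t_m\in[n,T]$ with the following property. Let $0<c\le1$, and let $r_s\ge\sigma_s\ge0$ for $s=1,\dots,T$. Suppose that $\sigma$ decreases at most $B$ times, and that for every $i$,*
$$s\le t_i\text{ and }r_s<1\quad\Longrightarrow\quad\sigma_s\ge h_i:=c\,8^{-i}\sqrt{n/t_i}.\tag{1}$$
*Then $\sum_sr_s\ge c\,n^{1-a_B}T^{a_B}/256$.*

*Proof.* Put $x=T/n$, $q=x^{2a_B-1}$, and $\rho=x^{a_B}=\sqrt{qx}$. We must show $\sum r_s\ge cn\rho/256$.

If $q<128$, take $m=1$ and $t_1=T$. Every $r_s$ is at least $c/(8\sqrt x)$, so $\sum r_s\ge cn\sqrt x/8\ge cn\rho/256$.

Otherwise $B$ is finite. Take $m=B+1$, and for $0\le i\le m$ define
$$y_i=q^{2^{m+1}-2^i},\qquad t_i=64^iny_i.$$
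Then $y_0=x$ and $y_m=y_{i-1}/\sqrt{y_i}=\rho$. Also $t_i/t_{i-1}=64q^{-2^{i-1}}\le1/2$. The interval $(t_i,t_{i-1}]$ therefore contains at least $t_{i-1}/4$ integers, and
$$h_it_{i-1}/4=cn\rho/256.$$

Suppose $\sum r_s<cn\rho/256$. Then each interval $(t_i,t_{i-1}]$ contains a round $s_i$ with $r_{s_i}<h_i\le1$. Since $t_m\ge64n\rho$, there is also a round $s_{m+1}\le t_m$ with $r_{s_{m+1}}<1$.

For $1\le i\le m$ we have $s_{i+1}\le t_i<s_i$, so (1) gives
$$\sigma_{s_{i+1}}\ge h_i>r_{s_i}\ge\sigma_{s_i}.$$
Thus $\sigma$ decreases at least $B+1$ times, a contradiction. □

Call an instance $P$ *$v$-close* to $Q$ if, whichever model is deployed, the likelihood ratio $dP/dQ$ of one round has second moment at most $e^{2v}$ under $Q$. Successive conditioning and Cauchy–Schwarz give
$$P(E)\le e^{tv}\sqrt{Q(E)}\tag{2}$$
for every event $E$ determined by rounds $s\le t$ and the algorithm's randomness.

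**Lemma 2.** *Suppose $P_\alpha$ is $(\alpha-\alpha')^2$-close to $P_{\alpha'}$ for all $\alpha,\alpha'$ in an interval $I$. Let $M$ be a statistic of rounds $s\le t$, where $t\ge|I|^{-2}$. For every $\xi>0$,*
$$\int_IP_\alpha\big(|\alpha-M|\le\xi/\sqrt t\big)\,d\alpha\le8\sqrt\xi\,|I|.$$

*Proof.* Partition $I$ into at most $2|I|\sqrt t$ intervals $J$ of length at most $1/\sqrt t$, and pick $\alpha_J\in J$. Let $E_\alpha$ be the event in the statement. By Fubini, $\int_JP_{\alpha_J}(E_\alpha)\,d\alpha\le2\xi/\sqrt t$. By (2) and Cauchy–Schwarz, $\int_JP_\alpha(E_\alpha)\,d\alpha\le e\sqrt{2\xi/t}$. Sum over $J$. □

## B Proof of Theorem 1

Write $A(\pi)=\ell(\beta)-\ell(\pi)\le1$. Let $F(\pi)$ be the mean of $f$ under $\pi$ minus its mean under $\beta$. Under $P_\alpha$,
$$g_\alpha(\pi)=F(\pi)-\alpha A(\pi),\qquad\Phi(\alpha)=\sup\{A(\pi):g_\alpha(\pi)\le0\}\ge0 .$$
For models with $A>0$, the value $g_\alpha$ decreases in $\alpha$. Hence $\Phi$ is nondecreasing. The Gaussian family satisfies the hypothesis of Lemma 2, because conditional means under $P_\alpha$ and $P_{\alpha'}$ differ by at most $|\alpha-\alpha'|$.

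**A cushion costs accuracy.** For binding $\alpha$, monotonicity and $\Phi'(\alpha)>0$ give
$$\lambda(\alpha):=\inf_{0<s\le1}\frac{\Phi(\alpha)-\Phi(\alpha-s)}s>0,\qquad \Phi(\alpha)\ge\lambda(\alpha).$$
Let $\pi$ be acceptable and put $\sigma=\min\{1,-g_\alpha(\pi)\}$. Then $g_{\alpha-\sigma}(\pi)=g_\alpha(\pi)+\sigma A(\pi)\le0$. Hence $A(\pi)\le\Phi(\alpha-\sigma)$, and
$$\ell(\pi)-\ell^\star\ge\lambda(\alpha)\,\sigma.\tag{3}$$

**Deployed models estimate $\alpha$.** Define
$$M_t=\max\{F(\pi_s)/A(\pi_s):s\le t,\ A(\pi_s)>0\},$$
with $\max\emptyset=-\infty$. This statistic does not involve $\alpha$. If all deployed models are acceptable, then $M_t\le\alpha$, and
$$-g_\alpha(\pi_s)\ge A(\pi_s)(\alpha-M_t)\quad\text{whenever }s\le t\text{ and }A(\pi_s)>0.\tag{4}$$

*Part (a).* Let $\xi\to0$ in Lemma 2, for each integer $t$ and each interval $[z,z+1]$ with $z\in\mathbb Z$. For almost every $\alpha$, almost surely $M_t\ne\alpha$ for all $t$.

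Consider the rounds after the last regression. If all of them have $A(\pi_s)\le0$, their excess loss is at least $\Phi(\alpha)>0$. Otherwise, by (4), one of them has $g_\alpha(\pi_s)<0$. Since $g_\alpha(\pi_t)$ never increases afterward, (3) bounds all later excess losses away from zero.

*Part (b).* Choose $H\ge1$ so that, with probability at least $1-\eta/2$, we have $|\alpha|\le H$, the density at $\alpha$ is at most $H$, and $\lambda(\alpha)\ge1/H$. Call this event $S$.

Take the times $t_i$ of Lemma 1 with $n=1$. By Lemma 2,
$$\Pr\big(S,\ \exists i:|\alpha-M_{t_i}|\le\xi8^{-i}/\sqrt{t_i}\big)\le16H^2\sqrt\xi\sum_{i\ge1}8^{-i/2}.$$
Choose $\xi\le1$, depending only on $H$ and $\eta$, so that this is at most $\eta/2$.

Consider a $B$-acceptable run in $S$ and outside this exceptional event. Set
$$r_s=2H(\ell(\pi_s)-\ell^\star),\qquad\sigma_s=\min\{1,-g_\alpha(\pi_s)\}.$$
By (3), $r_s\ge\sigma_s$, and each decrease of $\sigma$ is a regression. If $r_s<1$, then $A(\pi_s)>\Phi(\alpha)-1/(2H)\ge1/(2H)$. Thus (4) gives (1) with $c=\xi/(2H)$, and Lemma 1 completes the proof. □

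**Binding values for convex classes.** Suppose $0<\Phi(\alpha)<A(\pi')$ for some $\pi'\in\Theta$. Let $\pi$ be acceptable with $A(\pi)\ge\Phi(\alpha)/2$, so that $g_{\alpha+s}(\pi)\le-s\Phi(\alpha)/2$. For small $s>0$, mixing $\pi$ with weight $s\Phi(\alpha)/(4|g_\alpha(\pi')|+4)$ on $\pi'$ gives a model acceptable at $\alpha+s$. Letting $A(\pi)\to\Phi(\alpha)$ shows that the lower right derivative of $\Phi$ at $\alpha$ is positive. Since $\Phi$ is differentiable almost everywhere, almost every such $\alpha$ is binding.

## C Proof of Theorem 2(a)

Constants in this appendix depend only on $\kappa$. There are at most $1/\kappa$ labels. Define
$$V(p,\pi)=\mathbf E\sum_y\frac{p(X,y)}{\pi(X,y)}.$$

**Lemma 3.** *Let $K\subseteq\Theta$ be nonempty, compact, and convex, and let $\nu>0$. From $b\ge\nu^{-2}\log N$ independent feature vectors one can compute $\bar p\in K$ such that, with probability at least $1-Ne^{-2b\nu^2}$,*
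$$V(p,\bar p+\nu)\le4/\kappa\quad\text{for all }p\in K.$$

*Proof.* We use the following standard guarantee [15, Theorem 2.11]. On a closed convex subset of the $N$-simplex, entropy-regularized follow-the-leader has regret at most $2G\sqrt{b\log N}$ against any $b$ linear gains with coefficients in $[0,G]$.

Run it on $K$, with iterates $p_s$ and gains
$$f_s(p)=\sum_y\frac{p(X_s,y)}{p_s(X_s,y)+\nu}.$$
Here $G=1/\nu$ and $f_s(p_s)\le1/\kappa$. Hence $b^{-1}\sum_sf_s(p)\le1/\kappa+2$ for every $p\in K$.

The conditional mean of $f_s(p)$ is $V(p,p_s+\nu)$. Apply Azuma–Hoeffding to each of the $N$ base classifiers and use linearity in $p$. With the stated probability,
$$\frac1b\sum_sV(p,p_s+\nu)\le\frac1b\sum_sf_s(p)+1\le\frac4\kappa\qquad\text{for all }p\in K.$$
Take $\bar p=b^{-1}\sum_sp_s$ and use convexity of $z\mapsto1/z$. □

**Accuracy of the estimates.** Step 4 uses $\nu=\kappa e_i$, with features independent of $K_{i-1}$. The model in Step 5 is pointwise at least $\bar p/2+\nu$. Inductively, the model $\pi$ deployed in stage $i\ge1$ therefore satisfies
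$$\pi\ge\kappa e_i,\qquad V(p,\pi)\le8/\kappa\quad\text{for all }p\in K_i.$$
For $i=m$ this holds because $\pi=\beta$.

For a base classifier $h$, the summands of $\hat g_j(h)$ are unbiased, bounded by $2/(\kappa e_i)$, and have second moment at most $4V(h,\pi)$. Bernstein's inequality gives, for all $j$ and $h$,
$$|\hat g_j(h)-g_j(h)|\le C\sqrt{\frac{V(h,\pi)(L+i')}{b_i}}+\frac{C(L+i')}{e_ib_i},$$
except with probability $\delta2^{-i'}/6$. Average over the weights of $p\in K_i$, using $\sum_hp_h\sqrt{V(h,\pi)}\le\sqrt{V(p,\pi)}$. Apply Hoeffding's inequality to $\hat\ell$. For large $C_0$ we obtain
$$\sup_{K_i}|\hat g_j-g_j|\le\gamma e_i\ \ \forall j,\qquad\sup_\Theta|\hat\ell-\ell|\le e_i.\tag{5}$$
Including Lemma 3, stage $i$ fails with probability at most $\delta2^{-i'}/2$. These probabilities sum to at most $\delta$. Assume from now on that no stage fails.

**Acceptability and excess loss.** The margin ensures that $p^\circ$ exists, and (5) gives $g_j(p^\circ)\le-\gamma/2$. Let $p^\star$ be an optimal acceptable model, and suppose $p^\star\in K_i$. Then $p^\star\in K'_i$.

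Every $p\in K'_i$ has $g_j(p)\le2\gamma e_i$. Hence $(1-4e_i)p+4e_ip^\circ$ is acceptable, so $\ell^\star\le\ell(p)+4e_i$. By (5), it follows that $p^\star\in K_{i-1}$, and that every member of $K_{i-1}$ has loss at most $\ell^\star+8e_i$.

The model in Step 5 thus has $g_j\le2\gamma e_i-2\gamma e_i=0$ and excess loss at most $13e_i$. The first update is not a regression, because $g_j(\beta)=0$. The run is therefore $(m-1)$-acceptable.

**Schedule.** Let $x=T/n$. If $x<64^3$, keep $\beta$, which has regret at most $T=O(n)$. Otherwise let $m\le B+1$ be the largest positive integer with $q:=x^{1/(2^{m+1}-1)}\ge64$. Set
$$y_i=q^{2^{m+1}-2^i},\qquad e_i=4^i/\sqrt{y_i},\qquad\rho=q^{2^m}=\sqrt{qx}.$$
The $e_i$ increase with $i$, and $e_m\le1/16$. Since $L+i'\le2^iL$, stage $i$ has length at most $Cn8^{-i}y_i$. This includes stage $0$, because $T=ny_0$. Using $y_m=y_{i-1}/\sqrt{y_i}=\rho$,
$$\mathrm{Reg}_T\le Cny_m+C\sum_{i=1}^mn8^{-i}y_{i-1}\frac{4^i}{\sqrt{y_i}}\le C'n\rho .$$
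If $m=B+1$, then $\rho=x^{a_B}$. Otherwise, maximality of $m$ gives $q\le64^3$, so $\rho\le512\sqrt x\le512x^{a_B}$. □

## D Proof of Theorem 2(b)

The construction uses two groups. Uncertainty about the first forces a cushion, and removing that cushion is a regression for the second. Any additional groups or classifiers are duplicates.

**Class.** Let $d=\lfloor\log_2(N-1)\rfloor-1\ge1$. Since $k\le N\le2^{d+2}$,
$$d/2\le L\le5d+\log(1/\delta).$$
The feature $X$ consists of a uniform group index in $\{1,2\}$ and an independent cell. Cells $\circ$ and $\bullet$ have probability $1/4$ each, and cells $1,\dots,d$ have probability $1/(2d)$ each. Labels are $+1$ on $\circ$ and $\bullet$, and uniform signs elsewhere.

The model $\beta$ predicts a uniform sign. For each $(u,z)\in\{\pm1\}^{1+d}$, a base classifier predicts $+1$ on $\circ$, $u$ on $\bullet$, and $z_x$ on cell $x$. A mixture has mean predictions $w\in[0,1]$, $u\in[-w,w]$, and $z_x\in[-w,w]$ on these cells. Its loss is $1/2-(w+u)/8$.

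**Instances.** Let $|\alpha|\le8\gamma$ and $\theta\in[-\gamma,\gamma]^d$. The repercussion is a sign with conditional mean $\mu(X)\widehat Y$, where $\mu$ is as follows.

| | cell $\circ$ | cell $\bullet$ | cell $x$ |
|---|---|---|---|
| group 1 | $-\alpha+\frac2d\lVert\theta\rVert_1$ | $16\gamma$ | $-\theta_x$ |
| group 2 | $-\alpha$ | $16\gamma$ | $0$ |

Then $|\mu|\le1/2$, $\tau_1=\tau_2=0$, and
$$g_2=\frac{16\gamma u-\alpha w}8,\qquad g_1=g_2+\frac1{4d}\sum_x\big(|\theta_x|w-\theta_xz_x\big).$$
The model $(w,u,z)=(1,-1,\operatorname{sgn}\theta)$ witnesses margin $\gamma$. The model $(1,\alpha/(16\gamma),\operatorname{sgn}\theta)$ is optimal among acceptable models. For any acceptable model, put $\sigma=-g_2/\gamma$. Then
$$r:=32(\ell-\ell^\star)=4(1-w)\Big(1+\frac\alpha{16\gamma}\Big)+2\sigma\ge2(1-w)+\sigma.\tag{6}$$

Two sign distributions with means $\mu,\mu'\in[-1/2,1/2]$ have $\chi^2$-divergence at most $\frac43(\mu-\mu')^2$. Hence instances given by two such functions $\mu,\mu'$ are $\mathbf E[(\mu(X)-\mu'(X))^2]$-close.

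**A statistic.** Let $M_t$ be the maximum of $16\gamma u_s/w_s$ over $s\le t$ with $w_s>0$. Let $\zeta\in[-1,1]^d$ equal $z_s/w_s$ at the first maximizer. If there is no such round, set $M_t=-\infty$ and $\zeta=0$.

Suppose all deployed models are acceptable. The constraint $g_1\le0$ at the maximizer gives
$$\alpha-M_t\ge\frac2d\sum_x\big(|\theta_x|-\theta_x\zeta_x\big)\ge0.\tag{7}$$
By (6), $r_s<1$ implies $w_s>1/2$. Therefore
$$s\le t\text{ and }r_s<1\quad\Longrightarrow\quad\sigma_s\ge\frac{\alpha-M_t}{16\gamma}.\tag{8}$$

**One prior for all scales.** Take the times $t_i\ge n$ of Lemma 1. Draw $\alpha$ uniformly from $[-4\gamma,4\gamma]$. Choose disjoint blocks $D_i\subseteq\{1,\dots,d\}$ of sizes $d_i=\lfloor d2^{-i}\rfloor$. On $D_i$, let the $\theta_x$ be independent uniform signs times
$$\Delta_i=\sqrt{d/(8t_i)}\le\gamma.$$
Set the remaining coordinates to zero. Note that $\|\theta\|_1$ is not random.

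Fix $i$ and write $t=t_i$. On runs whose models are all acceptable, we have three bounds.

*(i) Except with probability $2^{-i}/4$, we have $\alpha-M_t\ge2^{-10}4^{-i}/\sqrt t$.* This follows from (7) and Lemma 2, applied conditionally on $\theta$.

*(ii) Except with probability $\delta^{1/4}$, we have $\alpha-M_t\ge h:=\frac12\sqrt{\log(1/\delta)/t}$.* Since $h\le\gamma$, the instance $(\alpha-h,\theta)$ has margin $\gamma$. Under that instance, $M_t>\alpha-h$ means an unacceptable model was deployed, which has probability at most $\delta$. Apply (2) with $v=h^2$.

*(iii) Except with probability $e^{-d_i/32}$, we have $\alpha-M_t\ge d_i\Delta_i/d$.* Let $Q$ be obtained by setting $\mu=0$ on the cells of $D_i$, leaving all other values unchanged. Under $Q$, the vector $\zeta$ is independent of the signs in $D_i$. By Hoeffding's inequality, the event
$$\sum_{x\in D_i}\operatorname{sgn}(\theta_x)\zeta_x\ge d_i/2$$
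then has probability at most $e^{-d_i/8}$. The true instance is $v$-close to $Q$ with $tv=td_i\Delta_i^2/(4d)=d_i/32$. Apply (2) and average over the prior using Jensen's inequality. The event has true probability at most $e^{-d_i/32}$, and outside it (7) gives the claim.

If $L\le2^{12}4^i$, use (i). Otherwise, if $\log(1/\delta)\ge L/2$, use (ii). In the remaining case $d\ge L/10$, so $d_i\ge d2^{-i-1}\ge200\cdot2^i$, and we use (iii). In every case, for a universal $c\in(0,1]$,
$$\alpha-M_{t_i}\ge c\,8^{-i}\sqrt{L/t_i}\tag{9}$$
except with probability $2^{-i}/4$.

With probability at least $1-\delta-1/4\ge1/2$, the run is thus $B$-acceptable and satisfies (9) for all $i$. By (8) and $n=L/\gamma^2$, condition (1) holds with constant $c/16$. Lemma 1 and (6) give the regret bound. Some instance in the prior's support attains at least this probability.

For $k=1$, constrain only group 2, set $\theta=0$, and replace $L$ by $\log(1/\delta)$. Bounds (i) and (ii) then cover all cases. □

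## E Proof of Theorem 3

Constants here may depend on $N,\kappa,\gamma,\delta$. A $0$-acceptable run is $\varepsilon$-tolerant, so Theorem 2(a) gives both $O(T^{2/3})$ upper bounds.

**One group: the bound $O(\varepsilon^{-2}+\sqrt T)$.** For $\varepsilon>0$, use $e_i=2^{i-m}\varepsilon/10$, where $m\ge1$ is the least integer for which $e_1\le T^{-1/2}$. Let $\tilde g$ be the estimate from stage $m$. Its error is at most $\gamma e_m$ on all of $\Theta$. Define
$$U=\{p:\tilde g(p)\ge-\gamma e_m\},\qquad W_m=\{p:\tilde g(p)\le-\gamma e_m\}.$$
The set $W_m$ contains $p^\circ$, and all its members are acceptable.

After Step 2 of stage $m$, replace $K_m$ by $U$. In every stage, also compute
$$W_{i-1}=\{p\in W_i:\hat\ell(p)\le\min_{W_i}\hat\ell+2e_i\}.$$
*Switch* permanently as soon as $K'_i$ is empty or $\min_{K'_i}\hat\ell>\min_{W_i}\hat\ell+2e_i$. From then on, replace Steps 3–5 by deploying a member of $W_{i-1}$ that maximizes $\tilde g$. Only loss estimates are needed after the switch. As in Appendix C, all estimates that are used satisfy (5) with probability at least $1-\delta$, and then all deployed models are acceptable.

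If $p^\star\in U$, it survives in every $K_i$ and no switch occurs. Otherwise $p^\star\in W_m$, and it survives in every $W_i$. In that case, members of $K_{i-1}$ have excess loss at most $10e_i$ before the switch, and members of $W_{i-1}$ have excess loss at most $4e_i$. In all cases stage $i-1$ has excess loss at most $15e_i$, so
$$\mathrm{Reg}_T\le C\Big(e_m^{-2}+\sum_{i=1}^{m-1}\frac i{e_i}+Te_1\Big)=O(\varepsilon^{-2}+\sqrt T).$$

It remains to check tolerance. Before the switch, $\bar p\in U$ and $|g|\le2$ imply that deployed models have $g\ge-2\gamma e_m-8e_m\ge-\varepsilon$. No later acceptable model exceeds them by more than $\varepsilon$. After the switch, $\tilde g(\pi_t)$ is nonincreasing because the sets $W_i$ are nested. Hence $g$ rises by at most $2\gamma e_m\le\varepsilon$.

**One group: lower bound.** Use the one-group instances and prior of Appendix D. By Lemma 2 and (8), there is $c\in(0,1]$ such that the following holds for each $t\in[\gamma^{-2},T]$. Except with probability $1/8$, a tolerant run has $\sigma_s\ge c/\sqrt t$ whenever $s\le t$ and $r_s<1$.

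Taking $t=T$ gives $\sum r_s\ge c\sqrt T$. Next take
$$t=\big\lfloor\min\{T^{2/3},(c\gamma/(2\varepsilon))^2\}\big\rfloor\le T/2.$$
If $t<\gamma^{-2}$, the first bound already suffices. Otherwise there are two cases.

- If $r_s\ge1$ for all $s\le t$, then $\sum r_s\ge t$.
- If not, some $s\le t$ has $\sigma_s\ge c/\sqrt t$. Tolerance keeps every later $\sigma$ at least $c/\sqrt t-\varepsilon/\gamma\ge c/(2\sqrt t)$. Hence $\sum r_s\ge cT/(4\sqrt t)\ge ct/4$.

The two bounds hold together with probability at least $1-\delta-1/4\ge1/2$.

**Two groups: lower bound.** Take four equally likely cells $\circ,\bullet,1,2$, and let group $j$ be cell $j$. The model $\beta$ predicts a uniform sign. For $j=1,2$, the classifier $h_j$ predicts $+1$ on $\circ$ and on cell $j$, and a uniform sign on cell $3-j$. On $\bullet$, $h_1$ predicts $+1$ and $h_2$ predicts $-1$.

Let $R=-\widehat Y$. A mixture with weights $w_1,w_2$ on $h_1,h_2$ has $g_j=-w_j/4$. Every model is acceptable, and the margin is $1/8$.

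Put $t=\lfloor T^{2/3}\rfloor$ and $\Delta=1/(10\sqrt t)$. Labels are $+1$ on $\circ$ and uniform on cells $1$ and $2$. On $\bullet$ they have mean $\Delta$ in one instance and $-\Delta$ in the other. If $h_j$ is the less accurate of the two classifiers, then
$$8(\ell-\ell^\star)\ge(1-w_1-w_2)+\Delta w_j.$$

Let $J$ be the first index whose weight reaches $1/4$ within $t$ rounds, with $J=1$ if there is a tie or no such index. The two instances have Kullback–Leibler divergence at most $4\Delta^2/3$ per round. By Pinsker's inequality, their laws over $t$ rounds are within total variation distance $1/10$. So under one of them, $h_J$ is the less accurate classifier with probability at least $0.45$. With probability at least $0.45-\delta\ge1/5$, this happens and the run is also tolerant.

On that event, if neither weight reaches $1/4$ within $t$ rounds, the regret is at least $t/16$. Otherwise, tolerance keeps $w_J\ge1/4-4\varepsilon\ge1/8$ in all later rounds, and the regret is at least $(T-t)\Delta/64$. Both quantities are $\Omega(T^{2/3})$. □
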